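\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\begin{document}

\title{Event-Driven Direct Heuristic Dynamic Programming: from Finite Cost to Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-driven direct heuristic dynamic programming (dHDP) adjusts a critic and a control policy only when the system state has moved far enough. Zhao, Si and Sun stated that its states and weight errors are uniformly ultimately bounded (UUB). Their Lyapunov function contains the closed-loop cost-to-go, which is treated as finite although this is not a listed assumption. We give a short direct proof of both conclusions when that cost is finite, with weight bounds that are uniform over bounded costs and bounded initial weights. The proof needs no Lyapunov function and no condition on the learning rates or event times, and it shows that the weights converge. The state bound needs only the listed assumptions. The weight bound, however, is false under the listed assumptions alone: we exhibit a controllable system on a compact state space for which the critic weights are unbounded. We also show that the cost is finite if the initial policy satisfies a robust dissipation inequality and the action network learns slowly enough.
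\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{nline} reinforcement learning control changes a policy while that policy is driving the system. The state determines the weight updates and the weights determine the next state, so both have to be kept bounded. Among approximate dynamic programming (ADP) methods, the dHDP of Si and Wang \cite{Si} trains a critic network and an action network in this way without a system model.

Boundedness of dHDP has usually been studied with Lyapunov functions. Liu \emph{et al.} \cite{Liu} considered fixed hidden layers, and Sokolov \emph{et al.} \cite{Sokolov} let all layers learn. Zhao, Si and Sun \cite{Zhao} introduced the event-driven algorithm. Their Theorem 1 asserts that both the weight errors and the state are UUB. Its argument uses a four-term Lyapunov function, separates event instants from other instants, and refers to \cite{Liu} for the derivation at event instants. We know of no simpler proof. One of the four terms is the undiscounted cost-to-go of the learning controller itself, so the argument has a meaning only when this cost is finite.

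Negative results are also available. Fairbank and Alonso \cite{Fairbank} gave divergence examples for several ADP algorithms with greedy policies. Closest in spirit to this paper, Osinenko \emph{et al.} \cite{Osinenko} gave a counterexample to a continuous-time actor-critic stability claim. They then bounded the critic error assuming closed-loop stability and persistent excitation. Neither work treats the algorithm of \cite{Zhao}.

Our proof rests on one observation: every term in the dHDP updates contains either the stage cost or a product of two hidden-layer outputs, and such products are bounded by stage costs. What remains is the classical product argument behind the discrete Gronwall inequality, which we write out. The contributions are as follows.

\begin{itemize}
\item Theorem 1 proves the state assertion of \cite{Zhao} under the assumptions listed there. It proves the weight assertion for every run of finite cost, that is, wherever the Lyapunov function of \cite{Zhao} is finite. The bounds are uniform on each sublevel set of that function, and arbitrary learning rates and event times are allowed.
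\item Theorem 2 derives finite cost from a dissipation inequality for the initial policy and a small action learning rate.
\item Theorem 3 shows that the weight assertion is false if finite cost is omitted. Thus we do not prove that assertion from its listed assumptions alone, and no such proof exists.
\end{itemize}

All references to statements in \cite{Zhao} are to its arXiv version.

\section{Problem Formulation}

The system and the stage cost are
\begin{gather}
x(k+1)=f(x(k),u(k)), \label{sys}\\
r(x,u)=x^TQx+u^TRu,
\end{gather}
where $f:\Omega\times\mathbb{R}^n\to\Omega\subseteq\mathbb{R}^m$ and $Q,R$ are positive definite. We write $r(k)=r(x(k),u(k))$ and use Euclidean vector norms and induced matrix norms.

\textbf{Assumption 1}: The system is controllable, and $f(x,0)=x$ holds exactly when $x=0$.

The cost-to-go of a closed-loop run is
\begin{equation}
V(k)=\sum_{j=k}^{\infty}r(j)\in[0,\infty].
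\end{equation}
The optimal cost $V^*\geqslant0$ and optimal control $u^*$ satisfy
\begin{equation}
V^*(x)=r(x,u^*(x))+V^*(f(x,u^*(x))). \label{bell}
\end{equation}

The critic and action networks have $N_{hc}$ and $N_{ha}$ hidden neurons. As in \cite{Zhao}, the input weights $\tau_c,\tau_a$ are fixed and there are no bias terms:
\begin{align}
\phi_c(k)&=\sigma\Big(\tau_c\begin{bmatrix}x(k)\\u(k)\end{bmatrix}\Big), &
\hat V(k)&=\hat\omega_c^T(k)\phi_c(k),\\
\phi_a(k)&=\sigma(\tau_a x(k)), &
\hat u(k)&=\hat\omega_a^T(k)\phi_a(k).
\end{align}
Here $\sigma$ acts componentwise. It may be either $\tanh(s)$ or $\tanh(s/2)$, and in both cases $|\sigma(s)|\leqslant\min\{1,|s|\}$.

Time $0$ is an event. For $k\geqslant1$, let $e(k)$ be the state at the latest event before $k$ minus $x(k)$. Time $k$ is an event when the inequality
\begin{equation}
2\lambda_{max}(R)L_a^2\|\hat\omega_a(k)\|^2\|e(k)\|^2
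\leqslant\beta\lambda_{min}(Q)\|x(k)\|^2 \label{trig}
\end{equation}
fails. Here $0\leqslant\beta<1$, and $L_a>0$ is a Lipschitz constant of $x\mapsto\sigma(\tau_ax)$. Between events the input and the weights are held. At an event, $u(k)=\hat u(k)$ and
\begin{align}
\hat\omega_c(k+1)&=\hat\omega_c(k)-l_c\phi_c(k)e_c(k), \label{critic}\\
\hat\omega_a(k+1)&=\hat\omega_a(k)-l_a\phi_a(k)[\hat\omega_c^T(k)C(k)]\hat V(k), \label{actor}
\end{align}
where $l_c,l_a>0$ and
\begin{align}
e_c(k)&=\hat V(k)-\hat V(k-1)+r(k-1),\\
C_{li}(k)&=\tfrac12\big(1-\phi_{c,l}^2(k)\big)(\tau_c)_{l,m+i}.
\end{align}
Quantities at time $-1$ are set to zero. In \cite{Zhao} the learning rates are further restricted by
\begin{equation}
l_c\|\phi_c(k)\|^2<1,\qquad l_a\|\phi_a(k)\|^2<1. \label{rates}
\end{equation}

A signal is UUB over a family of runs if there are $b$ and $T$ such that, on every run of the family, its norm is at most $b$ for all $k\geqslant T$. Our bounds hold with $T=0$. For the weights, $b$ must depend on a bound for their initial values, since they never move when $x(0)=0$.

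\section{Main Results}

Let $\omega_c^*,\omega_a^*$ be the constant optimal weights. Our results do not depend on how they are selected. Define $\tilde\omega_c=\hat\omega_c-\omega_c^*$ and $\tilde\omega_a=\hat\omega_a-\omega_a^*$, and define the reconstruction errors by
\begin{equation}
V^*=\omega_c^{*T}\phi_c+\epsilon_c,\qquad
u^*=\omega_a^{*T}\phi_a+\epsilon_a. \label{rec}
\end{equation}

\textbf{Assumption 2}: On $\Omega$, for $i=c,a$, we have $\|\omega_i^*\|\leqslant\omega_{im}$, $\|\phi_i\|\leqslant\phi_{im}$ and $\|\epsilon_i\|\leqslant\epsilon_{im}$.

Assumptions 1 and 2 are those of \cite{Zhao}. Its additional Lipschitz requirement on $\phi_a$ holds automatically. Set
\begin{equation}
\kappa=\frac{\max\{\|\tau_c\|^2,\|\tau_a\|^2\}}{\min\{\lambda_{min}(Q),\lambda_{min}(R)\}}.
\end{equation}

\textbf{Theorem 1}: Let Assumption 2 hold, and let the weights follow (\ref{critic}) and (\ref{actor}) with any positive learning rates and any event times.
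\begin{itemize}
\item[1.] Fix finite numbers $V_m\geqslant0$ and $\omega_0\geqslant1$, and put
\begin{equation}
W=\omega_0e^{l_c(2\kappa+\phi_{cm})V_m},\quad
D=l_a\kappa\|\tau_c\|W^2V_m. \label{WD}
\end{equation}
The weight errors are UUB over all runs with $V(0)\leqslant V_m$ and $\|\hat\omega_c(0)\|,\|\hat\omega_a(0)\|\leqslant\omega_0$. Specifically, for all $k\geqslant0$,
\begin{equation}
\begin{split}
\|\tilde\omega_c(k)\|&\leqslant W+\omega_{cm},\\
\|\tilde\omega_a(k)\|&\leqslant\omega_0+D+\omega_{am}.
\end{split}\label{wb}
\end{equation}
On each such run the weights converge and $x(k)\to0$.
\item[2.] The state is UUB over all runs, whatever their cost:
\begin{equation}
\|x(k)\|^2\leqslant\frac{\omega_{cm}\phi_{cm}+\epsilon_{cm}}{\lambda_{min}(Q)},\qquad k\geqslant0.
\end{equation}
\end{itemize}

\begin{IEEEproof}
Since $|\sigma(s)|\leqslant|s|$,
\begin{equation}
\|\phi_c(k)\|^2\leqslant\kappa r(k),\qquad
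\|\phi_a(k)\|^2\leqslant\kappa r(k). \label{key}
\end{equation}
Let $M(k)=\max\{\omega_0,\|\hat\omega_c(0)\|,\dots,\|\hat\omega_c(k)\|\}\geqslant1$. Bounding the three terms of $e_c(k)$ separately in (\ref{critic}) gives
\begin{equation}
\|\hat\omega_c(k+1)-\hat\omega_c(k)\|\leqslant g(k)M(k), \label{dc}
\end{equation}
where
\[
g(k)=l_c\big[\kappa r(k)+\kappa\sqrt{r(k)r(k-1)}+\phi_{cm}r(k-1)\big].
\]
By the Cauchy--Schwarz inequality, $\sum_kg(k)\leqslant l_c(2\kappa+\phi_{cm})V_m$. By (\ref{dc}), $M(k+1)\leqslant(1+g(k))M(k)\leqslant e^{g(k)}M(k)$. Hence $M(k)\leqslant W$ for all $k$.

As $\|C(k)\|\leqslant\|\tau_c\|$, (\ref{actor}) and (\ref{key}) now give
\begin{equation}
\|\hat\omega_a(k+1)-\hat\omega_a(k)\|\leqslant l_a\kappa\|\tau_c\|W^2r(k), \label{da}
\end{equation}
and the right-hand sides sum to at most $D$. This proves (\ref{wb}). The increments in (\ref{dc}) and (\ref{da}) are summable, so the weights converge. Also $r(k)\to0$, so $x(k)\to0$.

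For part 2, (\ref{bell}) and (\ref{rec}) give
\[
\lambda_{min}(Q)\|x(k)\|^2\leqslant V^*(x(k))\leqslant\omega_{cm}\phi_{cm}+\epsilon_{cm},
\]
as required.
\end{IEEEproof}

\textbf{Remark 1}: The Lyapunov function in \cite[Eq.~(27)]{Zhao} is
\begin{align*}
L(k)={}&\frac{\|\tilde\omega_c(k)\|^2}{l_c}
+\frac{{\rm tr}[\tilde\omega_a^T(k)\tilde\omega_a(k)]}{\gamma l_a}\\
&+\frac12|\tilde\omega_c^T(k-1)\phi_c(k-1)|^2+V(k),
\end{align*}
with $\gamma>8$. A bound on $L(0)$ bounds $V(0)$ and the initial weights, so part 1 applies uniformly on every sublevel set of $L$. On these runs, (\ref{rec}) and (\ref{wb}) also bound $\hat V-V^*=\tilde\omega_c^T\phi_c-\epsilon_c$ and $\hat u-u^*=\tilde\omega_a^T\phi_a-\epsilon_a$. This is the conclusion of \cite[Theorem~2]{Zhao}.

\textbf{Remark 2}: In \cite[Eq.~(19)]{Zhao}, $\omega_c^*$ minimizes a Bellman residual at an unspecified time. One could strengthen this to require zero residual along the whole run, that is, $r(k-1)=\omega_c^{*T}[\phi_c(k-1)-\phi_c(k)]$ for all $k\geqslant1$. Summation then gives $V(0)\leqslant2\omega_{cm}\phi_{cm}$, so Theorem 1 covers this reading with no further hypothesis.

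\textbf{Remark 3}: An implementation may also hold the critic input between events. Then $\phi_c(k-1)$ is replaced by its value at the preceding event, and so is $r(k-1)$ under the square root in $g(k)$. Put $g(k)=0$ between events. Distinct events have distinct predecessors, so the bound on $\sum_kg(k)$ and the rest of the proof are unchanged.

Finite cost is a strong property, as it already forces $x(k)\to0$. The next theorem obtains it from a condition that does not involve the learning dynamics, using the standard telescoping of a dissipation inequality.

\textbf{Theorem 2}: Let Assumption 2 hold and let events be generated by (\ref{trig}). Fix initial weights of norm at most $\omega_0$, where $\omega_0\geqslant1$, and let $B$ be the closed ball of radius $d>0$ about $\hat\omega_a(0)$. Suppose that $J:\Omega\to[0,V_m]$ satisfies
\begin{equation}
J(f(x,u))+r(x,u)\leqslant J(x),\qquad u=\omega^T\sigma(\tau_ay), \label{diss}
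\end{equation}
for all $x,y\in\Omega$ and $\omega,\omega'\in B$ such that
\begin{equation}
2\lambda_{max}(R)L_a^2\|\omega'\|^2\|y-x\|^2\leqslant\beta\lambda_{min}(Q)\|x\|^2. \label{adm}
\end{equation}
If $l_a$ is small enough that $D\leqslant d$ in (\ref{WD}), then $V(0)\leqslant V_m$ for every $x(0)\in\Omega$, and all conclusions of Theorem 1 hold.

\begin{IEEEproof}
Suppose that $\hat\omega_a(k)\in B$ for $k\leqslant K$, which is true for $K=0$. For each such $k$, let $y$ and $\omega$ be the state and action weight at the latest event not after $k$. Then (\ref{adm}) holds with $x=x(k)$ and $\omega'=\hat\omega_a(k)$, either because $y=x$ or by (\ref{trig}). Summing (\ref{diss}) gives $\sum_{k=0}^Kr(k)\leqslant V_m$.

For $k\leqslant K$, the estimates (\ref{dc}) and (\ref{da}) use only these stage costs. They yield $\|\hat\omega_a(K+1)-\hat\omega_a(0)\|\leqslant D\leqslant d$. By induction, the cost bound holds for every $K$.
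\end{IEEEproof}

\section{An Illustrative Example}

We now show that finite cost cannot be removed from part 1 of Theorem 1. Let $m=n$ be even, and let $A$ be block diagonal with each block a planar rotation through $2\pi/3$. Then
\[
A^TA=A^3=I,\qquad I+A+A^2=0,
\]
and $\|x-Ax\|^2=3\|x\|^2$. Let $\Omega$ be the closed unit ball and take
\begin{equation}
f(x,u)=\frac{Ax+u}{\max\{1,\|Ax+u\|\}},\qquad Q=R=I. \label{ex}
\end{equation}

The input $y-Ax$ moves $x$ to any $y\in\Omega$ in one step, and $Ax=x$ only for $x=0$. Thus Assumption 1 holds. The input $-Ax$ followed by zeros costs $2\|x\|^2\leqslant2$. An optimal input sequence exists, since the cost is lower semicontinuous on the compact product set of sequences with all $\|u(k)\|^2\leqslant2$. It satisfies $\|u^*(x)\|^2\leqslant V^*(x)\leqslant2$. As $\sigma$ is bounded, Assumption 2 holds for every choice of $\tau_c,\tau_a,\omega_c^*,\omega_a^*$. Finally, (\ref{rates}) holds whenever $l_c<1/N_{hc}$ and $l_a<1/N_{ha}$.

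\textbf{Theorem 3}: Let $N_{hc}\geqslant3$ and $m>2N_{ha}$, and apply event-driven dHDP with criterion (\ref{trig}) to system (\ref{ex}). For every $\tau_a$ and every $\rho\in(0,1]$ there is an initial state of norm $\rho$ with the following property. For Lebesgue almost every $\tau_c$, all $l_c,l_a>0$, every $\hat\omega_c(0)$, and every $\hat\omega_a(0)$ with
\begin{equation}
6L_a^2\|\hat\omega_a(0)\|^2>\beta, \label{big}
\end{equation}
both $\tilde\omega_c(k)$ and $\hat V(k)-V^*(x(k))$ are unbounded.

\begin{IEEEproof}
Since $m>2N_{ha}$, we can choose $x(0)=x_0$ of norm $\rho$ with $\tau_ax_0=\tau_aAx_0=0$. Put $x_j=A^jx_0$. As $x_2=-x_0-x_1$ and $A^3=I$, we have $\tau_ax_j=0$ for all $j$. By induction,
\[
x(k)=x_k,\quad\phi_a(k)=0,\quad u(k)=0,\quad\hat\omega_a(k)=\hat\omega_a(0).
\]
Thus $r(k)=\rho^2$. If $k-1$ is an event, then $\|e(k)\|^2=3\rho^2$, and (\ref{big}) makes $k$ an event. So every instant is an event.

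The vector $\phi_c(k)$ cycles through three values $\psi_0,\psi_1,\psi_2$. We claim that they are linearly independent for almost every $\tau_c$. The determinant formed from their first three coordinates is real analytic in $\tau_c$, so it suffices to find one point where it is nonzero. The vectors $x_0,x_1$ are independent, because $A$ has no real eigenvalue. We can therefore choose three rows of $\tau_c$ whose values at the states $x_0,x_1,x_2$, with zero input, are $(1,0,-1)$, $(0,1,-1)$ and $(1,1,-2)$. The determinant is then $\sigma(1)^2[2\sigma(1)-\sigma(2)]>0$, which proves the claim.

For such $\tau_c$, there is a vector $p$ in the span of the $\psi_j$ with $p^T\psi_j=1$ for $j=0,1,2$. Multiplying (\ref{critic}) by $p^T$ and summing over the times $1,\dots,k$ gives
\begin{equation}
p^T\hat\omega_c(k+1)+l_c\hat V(k)
=p^T\hat\omega_c(1)+l_c\hat V(0)-l_c\rho^2k. \label{drift}
\end{equation}
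Suppose that $\hat V(k)$ is bounded. Then the increments in (\ref{critic}) are bounded. Each $\psi_j^T\hat\omega_c(k)$ therefore differs by a bounded amount from one of $\hat V(k),\hat V(k+1),\hat V(k+2)$. Hence $p^T\hat\omega_c(k)$ is bounded, contradicting (\ref{drift}). So $\hat V(k)$ is unbounded. Both conclusions follow because $\phi_c$ and $V^*$ are bounded.
\end{IEEEproof}

Thus both the weight assertion of Theorem 1 in \cite{Zhao} and the approximation assertion of its Theorem 2 fail under their listed assumptions. They fail for arbitrarily small learning rates and for specially chosen initial states arbitrarily near the origin. On these runs $L(k)=\infty$. The mechanism in (\ref{drift}) is familiar from average-cost learning: an undiscounted critic accumulates the mean cost along the constant function. This is why average-cost temporal-difference methods subtract that mean \cite{TVR}.

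\textbf{Remark 4}: The state bound needs Assumption 2 to hold, with fixed constants, at all visited states. For $f(x,u)=2Ax+u$ on $\mathbb{R}^m$, Assumption 1 holds and $V^*(x)\leqslant5\|x\|^2$, so Assumption 2 holds on each bounded set. Yet the initial state above gives $u(k)=0$ and $\|x(k)\|=2^k\rho$.

With a suitable action network, system (\ref{ex}) satisfies the hypotheses of Theorem 2 instead. Take $N_{ha}=m$, $\tau_a=I$, $L_a=1$, $\hat\omega_a(0)=-A^T$, $d=0.1$ and $\beta\leqslant0.08$. Weights in $B$ have norm between $0.9$ and $1.1$, so (\ref{adm}) gives $\|y-x\|\leqslant\frac29\|x\|$ and
\[
\|u+A\sigma(x)\|\leqslant0.1\|x\|+1.1\|y-x\|\leqslant0.35\|x\|.
\]
Since $0.46\leqslant\sigma(s)/s\leqslant1$ for $0<|s|\leqslant1$, we obtain $\|f(x,u)\|\leqslant0.89\|x\|$ and $\|u\|\leqslant1.35\|x\|$. As $16(0.89)^2+1+(1.35)^2<16$, inequality (\ref{diss}) holds with $J(x)=16\|x\|^2$. For any critic and all sufficiently small $l_a$, the weights then converge and the state tends to zero from every point of $\Omega$.

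\section{Conclusion}

In event-driven dHDP, the state bound follows directly from the assumed bounds on the optimal critic and its reconstruction error. When the closed-loop cost is finite, summing the updates bounds the weights and proves their convergence, for any learning rates and event times. Without finite cost, the critic can be unbounded even though all the listed conditions of \cite{Zhao} hold. A robustly dissipative initial policy and a small action learning rate suffice to exclude this behavior.

\end{document}
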